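# NO 1 + O(1/n) APPROXIMATION FOR SINGLE ROUND-ROBIN TTP(2) UNLESS P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** TTP(2) asks for a double round-robin tournament of $n$ teams with minimum travel, in which no team plays three home games or three away games in a row. It has $1+O(1/n)$ approximation algorithms, and Imahori asked whether the single round-robin version has one too. We consider this version with freely chosen venues and no prescribed number of home games, and we answer the question negatively unless P = NP. For every fixed $\varepsilon>0$, the problem is NP-hard to approximate within $1+n^{-1/2-\varepsilon}$, even for metrics with bounded integer distances.

## 1. INTRODUCTION

The traveling tournament problem (TTP) of Easton et al. (2001) is the standard model of travel minimization in a sports league; see Van Bulck et al. (2026) for a survey. This paper concerns its single round-robin version, which we now define.

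There are $n$ teams, where $n$ is even. The distances $d_{ij}$ between their venues are symmetric and satisfy the triangle inequality. A *single round-robin tournament* has $n-1$ slots. Each team plays once in each slot, and any two teams meet exactly once, at the venue of one of them. The *pattern* of a team is its sequence of home (H) and away (A) games.

A maximal run of away games is a *trip*, and a maximal run of home games is a *stand*. On a trip, a team leaves home, visits its opponents in order and returns home. We call a trip or stand *short* if it has one game and *long* if it has two.

**Single Round-Robin TTP(2)**
**Input:** $n$ teams and their distances $d_{ij}$.
**Output:** A single round-robin tournament, including the venues, such that

C1. every trip has at most two games,

C2. every stand has at most two games,

C3. the total length of all trips is minimum subject to C1 and C2.

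For the double round-robin problem TTP(2), Thielen and Westphal (2012) obtained the ratio $1+16/n$ when $n/2$ is even, and Imahori (2021) obtained $1+24/n$ when $n/2$ is odd. Zhao and Xiao (2023a), who settled the odd case independently, achieve $1+3/n$ and $1+5/n$, respectively. With trips and stands of up to three games the problem is NP-hard (Thielen and Westphal, 2011). It is APX-hard for every fixed bound of at least three (Zhao and Xiao, 2023b) and when there is no bound (Bendayan et al., 2023).

Imahori (2021) noted that every feasible single round-robin schedule is within a constant factor of the optimum, and proposed a ratio such as $1+O(1/n)$ as the next goal. We show that this ratio cannot be reached, by a polynomial margin, unless P = NP.

**Theorem.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate Single Round-Robin TTP(2) within $1+n^{-1/2-\varepsilon}$. This holds even if all distances between distinct teams are integers from 20 to 72.*

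In particular, the problem is strongly NP-hard. The theorem does not address the variants in which each team must play about half of its games at home (Russell and Leung, 1994) or in which the venues are given (Melo et al., 2009).

The proof uses the freedom to choose venues. Suitable distances make some teams prefer the pattern HHAA and others the pattern HAA. A tree built from teams of both kinds acts as a switch: at most four of its leaves can receive extra visitors until some team departs from its preferred behavior. We arrange that the number of departures needed is proportional to the optimum of a set cover instance. Surrounding a gadget by many auxiliary teams, and scheduling these in groups, is an idea also found in the reductions of Bendayan et al. (2023) and Zhao and Xiao (2023b).

We use two published results.

**Fact 1** (Bellare et al., 1993). For every constant $C$, it is NP-hard to distinguish set cover instances with optimum at most a given number $t$ from those with optimum greater than $Ct$.

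**Fact 2** (Barber et al., 2017, Theorem 1.2(i), which builds on work of Bowditch and Dukes). Let $\kappa$ be sufficiently large, and consider a tripartite graph with three classes of size $\kappa$. Suppose that each vertex has equally many neighbors in the two other classes, and at least $0.97\kappa$ in each. Then the edges can be partitioned into triangles.

## 2. INSTANCES

Fix an integer $\alpha\ge\max\{8,4/\varepsilon\}$. Take a set cover instance with optimum $\tau$. By duplicating sets and elements, we may assume that it has $N$ sets and $N$ elements, where $N$ is a power of two that is sufficiently large in terms of $\alpha$. Thus $1\le\tau\le N$. Put
$$p=N^\alpha,\qquad n=p^2N^4,\qquad \Phi=p^3/N .$$
Constants in $O(\cdot)$ do not depend on the set cover instance.

**Teams.** The *core* teams come in *pairs*. Some core teams are joined by *links*, and the two teams of a pair are always linked.

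A *selector* is built on a complete binary tree with $2p$ leaves. Each node $v$ carries a pair $(c_v,a_v)$. Suppose that $v$ has parent $v'$. If $v$ is internal we link $a_v$ to $c_{v'}$, and if $v$ is a leaf we link $c_v$ to $c_{v'}$. The links of a selector thus form a tree. The teams $c_v$ at the leaves are *ports*. The $p$ ports at leaves that are left children are *terminals*.

The instance contains $p$ identical *modules*, each with two sides.

* The *source side* has a selector and $p$ pairs $(s,s')$. Each team $s$, called a *source*, is linked to its own terminal.
* The *host side* has a selector whose terminals represent the $p$ sets in $p/N$ disjoint copies of the set cover instance. For each of the $p$ elements of these copies it has $N^2$ pairs $(e,e')$. The team $e$ is linked to the terminals of all sets containing the element. The team $e'$ is called a *host*.

We add pairs with no further links until each side has exactly $2pN^2$ pairs. The teams $a_v$ are called *3-teams*. All other core teams except the sources are called *4-teams*. The remaining $n-8p^2N^2$ teams are *fillers*; half of them are *H-fillers* and half are *A-fillers*.

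**Distances.** Let $w_j=0$ if $j$ is a port, a host or a filler, and let $w_j=3$ otherwise. Let $r_j=u_j+w_j$, with $u_j$ as in Table 1. For $i\ne j$ define
$$d_{ij}=r_i+r_j-g_{ij},\qquad 
g_{ij}=\begin{cases}w_i+w_j&\text{if $i$ and $j$ are linked,}\\ 1&\text{if they are a source and a host of one module,}\\ 0&\text{otherwise.}\end{cases}$$
These are integers from 20 to 72. The triangle inequality holds because $g_{ij}\le6$ and $r_j\ge10$.

| type | $u_j$ | runs that are defects | $(u_j-30)h_j+r_jx_j$, up to $O(1)$ |
|---|---|---|---|
| 4-team | 28 | short trips, short stands | $-n+y_j+(r_j-1)x_j$ |
| 3-team | 33 | short trips, long stands | $n+2\ell_j+37x_j$ |
| source | 8 | short stands | $-11n+11y_j$ |
| H-filler | 10 | short stands | $-10n+10y_j$ |
| A-filler | 30 | short trips | $30x_j$ |

*Table 1. The five types of teams. The last column is derived below.*

**Defects and traveling distance.** Consider a feasible schedule. A long trip is *tight* if the two teams it visits are linked. A home game is *loose* if its visitor is not on a tight trip. A *defect* of team $j$ is a run listed in Table 1 or, if $w_j=3$, a loose home game of $j$.

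A *bonus game* is a short trip of a source to a host of the same module. There are $p^2N^2$ possible bonus games in each module. Those that do not occur as such a trip are *missed*.

Let $h_j,x_j,y_j,\ell_j,z_j$ count the home games, short trips, short stands, long stands and loose home games of $j$. Trips and stands alternate. Hence, counting within any interval $J$ of slots,
$$2h_j=|J|+x_j-y_j+O(1),\qquad 3h_j=|J|+x_j+2\ell_j+O(1).\tag{1}$$
Applied to the whole season, this gives the last column of Table 1. Let $\beta_j$ be the coefficient of $n$ in that column.

As in the bound of Campbell and Chen (1976), we charge $d_{ij}$ to the game between $i$ and $j$. What remains is $d_{jk}$ for a long trip to $j$ and $k$, and $d_{ij}$ for a short trip of $i$ to $j$. The values of $g$ on tight trips sum to $\sum_jw_j(h_j-z_j)$. The total distance is therefore
$$\sum_{i<j}d_{ij}+\sum_j(u_jh_j+r_jx_j+w_jz_j)-S,$$
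where $S$ sums the corresponding values of $g$ over all trips that are not tight. Three kinds of trips contribute to $S$.

* A bonus game contributes 1.
* A short trip along a link contributes at most 6. There are only $O(p^2N^3)=O(n)$ links.
* Any other contribution is 1 and uses its own loose home game of a source. It lowers the charge for that defect from 3 to 2.

Since $\sum_jh_j=n(n-1)/2$, we define the easily computed number
$$B=\sum_{i<j}d_{ij}+15n(n-1)+n\sum_j\beta_j-p^3N^2 .$$
A feasible schedule with $\delta$ defects and $\mu$ missed bonus games then satisfies
$$B+\delta+\mu-O(n)\ \le\ \text{total distance}\ \le\ B+37\delta+\mu+O(n).\tag{2}$$

## 3. LOWER BOUND

We prove that every feasible schedule has total distance at least
$$B+\Phi\tau/33.\tag{3}$$
Fix a schedule and a module. In this section, $\delta$ and $\mu$ count only the defects and missed bonus games of this module.

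Delete the at most $2\delta$ slots occupied by these defects. The other slots form at most $\delta+1$ maximal intervals, which we call *clean*. On a clean interval each 4-team of the module repeats HHAA and each 3-team repeats HAA, with some shift.

A home game of a port is *spare* unless its visitor is on a tight trip to two teams of that port's selector.

**Claim 1.** *Fix one of the two selectors. For each clean interval $I$ we can declare at most four ports* open *in $I$ so that the following holds. With $O((\delta+1)\log p+p)$ exceptions, each spare game is played in a slot $t$ with $[t-2,t+2]$ inside a clean interval in which its port is open.*

We call the exceptional spare games *stray*.

*Proof.* The links of the selector form a bipartite graph. One class, $E$, consists of the ports and the teams $a_v$ at internal nodes. Call the other class $V$. With the periodic patterns above, in twelve slots the class $E$ has $6\cdot2p+4(2p-1)$ home games and $V$ has $4\cdot2p+6(2p-1)$. The difference is 2.

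Every home game of $V$ that is not a defect shares a tight trip with a home game of $E$. By (1), the number of spare games in the season is thus at most
$$n/6+O(\delta+p).\tag{4}$$

Fix a clean interval $I$ and extend the patterns on $I$ periodically to all integers. Let $\Gamma$ be the graph whose vertices are the home games $(j,t)$ of the selector in these extended patterns. Two vertices are adjacent if their teams are linked and their slots are consecutive.

Neither pattern has home games exactly two slots apart, so a vertex has at most one neighbor belonging to any given team. A path of $\Gamma$ therefore projects to a non-backtracking walk in the tree of links. It follows that each component of $\Gamma$ is a tree that contains each team at most once and spans $O(\log p)$ slots.

The *surplus* of a component is its number of $E$-vertices minus its number of $V$-vertices. Put two components in the same class if they differ by a shift by a multiple of 12. The surpluses of the classes sum to 2.

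Call a component *inner* if $[t-2,t+2]\subseteq I$ for each of its vertices $(j,t)$. There is an $L=O(\log p)$ such that, when $|I|\ge L$, every class has more than $(|I|-L)/12$ inner members. When $|I|<L$ we open no port. Assume now that $|I|\ge L$.

In an inner component, the tight trips within the selector form a matching that misses exactly the spare games. So the surplus equals the number of spare games and is nonnegative. The inner components together contain at least $(|I|-L)/6$ spare games.

We show that these games belong to at most four ports. Fix an inner component with matching $M_0$. Shift the matching of another inner member of its class onto it, and call the result $M$. Both matchings cover all $V$-vertices. Hence a vertex missed by $M$ but not by $M_0$ is the end of a path in $M\triangle M_0$ that starts at a vertex missed by $M_0$.

This path avoids the vertices of the teams $a_v$ at leaves, because they have degree one and are covered by both matchings. Without them, a port vertex has degree at most one and any other $E$-vertex has degree at most two. The path leaves each $V$-vertex by its $M_0$-edge, has no choice at an $E$-vertex, and stops when it reaches a port. So it is determined by $M_0$ and its first vertex. A class of surplus $b$ therefore has its spare games at no more than $2b$ ports. This gives at most four ports in total, and we declare them open.

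Summing over the clean intervals, we have found at least $n/6-O((\delta+1)\log p)$ spare games with the required property. The claim follows from (4). ∎

Call a bonus game between $s$ and $e'$ *supported* if it lies in a clean interval in which both the terminal of $s$ and some terminal linked to $e$ are open.

**Claim 2.** *At most $O((\delta+1)\log p+pN^2)$ of the bonus games that occur are unsupported.*

*Proof.* We begin with the condition on $e$. Consider a bonus game at $e'$ in slot $t$. Discard it if $t$ is within three slots of an end of the season or of a defect of $e$ or $e'$. This discards $O(\delta+pN^2)$ games.

Otherwise, $e$ and $e'$ both repeat HHAA on $[t-3,t+3]$. Then $e$ is at home in exactly one slot $t'\in\{t-1,t+1\}$, and its visitor there is on a tight trip. The only home game of $e'$ next to $t'$ is the bonus game, which is a short trip. So the tight trip includes a spare game, in a slot of $[t-2,t+2]$, at a terminal linked to $e$. Distinct bonus games yield distinct spare games. Unless this spare game is stray, $t$ lies in a clean interval in which that terminal is open.

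Now consider a source $s$. Remove from the season the clean intervals in which its terminal is open, and let $J$ be a maximal remaining interval. Over all sources there are at most $p+4(\delta+1)$ such intervals. Applying (1) to $s$ and $s'$ on $J$ gives
$$x_s\le 2(h_s-h_{s'})+y_s+x_{s'}+O(1).$$
Here $y_s$ and $x_{s'}$ count defects.

At most $h_{s'}+2$ home games of $s$ in $J$ share a tight trip with $s'$. Each of the others is a defect or shares a tight trip with a spare game of the terminal of $s$. Such a spare game is within one slot of $J$, so it is stray. Summing over all $s$ and $J$ and using Claim 1, the sources make $O((\delta+1)\log p+p)$ short trips in these intervals. ∎

There are $R=p^2/N$ combinations of a source $s$ and a copy of the set cover instance. Call a combination *served* if the copy is covered by those of its sets that are open, in some clean interval, together with the terminal of $s$. A clean interval provides at most 16 combinations of a source and a set, and a cover needs at least $\tau$ sets. Hence at most $16(\delta+1)/\tau$ combinations are served. A combination that is not served has an uncovered element, and so has $N^2$ possible bonus games that are missed or unsupported.

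Suppose that $\delta+1\le R\tau/32$. Then at least $R/2$ combinations are not served. By Claim 2 and $\tau\le N$,
$$\mu\ \ge\ RN^2/2-O(RN\log p+pN^2)\ \ge\ R\tau .$$
So in all cases $\delta+\mu\ge R\tau/32-1$. We sum over the $p$ modules and apply (2). Since $pR=\Phi$ and $n=o(\Phi)$, we obtain (3).

## 4. CONSTRUCTION OF SCHEDULE

We now construct a feasible schedule with $O(\Phi\tau)$ defects and no missed bonus game. The reduction needs only its existence.

List all pairs side by side, with the source sides before the host sides and with the nodes of each selector consecutively in preorder. After each pair insert $N^2/4-2$ fillers, half of each type. This puts the $n$ teams in a row. For a power of two $q$, cutting the row into intervals of length $q$ gives the *clubs* of size $q$.

For $q=n/2,n/4,\dots,1$, in this order, we use $q$ slots for *meetings*. In a meeting, the two halves $W,W'$ of a club of size $2q$ play all games between them.

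A pattern is *guarded* if it contains neither HHH nor AAA, its first two letters differ, and its last two letters differ. We will use guarded patterns in every meeting with $q\ge2$.

For $q<N^3$, the $i$th team of $W$ plays the $(i+t)$th team of $W'$, modulo $q$, in slot $t$ of the meeting, and $W$ is at home when $t$ is even. From now on let $q\ge N^3$. The core teams of $W$ and $W'$ form sets $G$ and $G'$ of size $m=8q/N^2$. We number the slots of the meeting from 0 and divide them into quarters $1,2,3,4$ of length $T=q/4$. Note that $m/T=32/N^2$.

### 4.1 Periodic plans

A *plan* consists of patterns for the core teams and a set of disjoint *reservations*. A reservation consists of home games of two linked teams in consecutive slots, which are to receive the same visitor. We count the defects of a plan by regarding the unreserved home games as loose.

In this subsection slots are read modulo 12. A reservation for an ordered pair of teams is written as the ordered pair of their slots.

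We first define the plan of a selector *pointing at* a terminal $o$. At an internal node, $c_v$ is at home in slots $0,1,4,5,8,9$. At a leaf, $c_v$ is at home in slots $0,3,4,7,8,11$. An internal node above $o$ has the *direction*, left or right, in which $o$ lies. Any other node has direction left if it is a left child and right otherwise. Table 2 gives the rest.

| node $v$, direction | $a_v$ at home | reservations of $(a_v,c_v)$ | two more reservations |
|---|---|---|---|
| internal, left | 2, 5, 8, 11 | (8,9), (11,0) | (2,1), (5,4) |
| internal, right | 1, 4, 7, 10 | (1,0), (10,9) | (4,5), (7,8) |
| leaf, left | 0, 3, 6, 9 | (0,11), (3,4), (6,7), (9,8) | (0,1), (3,4) |
| leaf, right | 1, 4, 7, 10 | (1,0), (4,3), (7,8), (10,11) | (4,5), (7,8) |

*Table 2. The plan of a selector.*

The reservations in the last column are for $(a_v,c_v)$ if $v$ is above $o$, and they are omitted at the leaf of $o$. At every other node they are for the link from $v$ to its parent, with the parent's slot second.

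At an internal node, slots 0 and 9 of $c_v$ are reserved with $a_v$. Slots 1 and 4 are reserved with the left child, unless $o$ lies on that side, in which case they are reserved with $a_v$. The same holds for slots 5 and 8 and the right child. So the only unreserved home games are those of $o$ in slots 0 and 3.

A pair outside the selectors is *idle* if both teams are at home in slots $0,1,4,5,8,9$, with reservations $(t,t+1)$ and $(t+1,t)$ for $t=0,4,8$.

When a selector points at the terminal $o$ of a source $s$, the pair $(s,s')$ may instead be *active*. Then $s$ is away exactly in slots $0,3,6,9$, and $s'$ is at home exactly in slots $0,3,4,7,8,11$. The reservations are
$$(s,s'):\ (1,0),(4,3),(5,4),(7,8),(8,7),(10,11);\qquad (s,o):\ (11,0),(2,3).$$

Suppose also that the other selector of the module points at a terminal $o'$ linked to $e$. In any one period we can then *serve* the idle pair $(e,e')$. Replace the reservations $(1,0),(4,5)$ of $(e,e')$ by the reservations $(1,0),(4,3)$ of $(e,o')$. Let $s$ visit $e'$ in slot 0, which is a bonus game, and let $s'$ visit $e'$ in slot 5.

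None of these plans has a defect, because ports and hosts have $w_j=0$.

To change from one plan to another between slots $t-1$ and $t$, consider each team whose pattern or reservations change. Overwrite its letters in slots $t-1$ and $t$ by the opposites of its letters in slots $t-2$ and $t+1$, respectively. Delete its reservations that meet slot $t-1$ or $t$. This creates no HHH or AAA and costs $O(1)$ defects for each such team. Likewise, overwriting two letters at each end makes a pattern guarded at a cost of $O(1)$ defects.

### 4.2 Games between core teams

In the *basic plan*, all selectors point at their leftmost terminals and all other pairs are idle. Reservations between different clubs of size $q$ are deleted. The teams of $G\cup G'$ follow the basic plan, made guarded, except as described next.

In the first half of quarter 1 we place twelve disjoint windows, each of $\lfloor T/288\rfloor$ periods. In these windows $G'$ follows the basic plan delayed by $0,1,\dots,11$ slots, respectively.

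Take a team $i\in G$ and a pair in $G'$. In each period of the basic plan, $i$ has a long trip and the pair has a reservation on its own link. In one of the windows these coincide, which gives $T/288-O(1)$ opportunities for $i$ to visit the pair. The games already fixed for the three teams block at most $3m$ of them. So we can fix such a trip greedily for every team of $G$ and every pair in $G'$.

The first meeting, $q=n/2$, needs one modification. Here $G$ consists of the source sides and $G'$ of the host sides. For pairs $(s,s')$ and $(e,e')$ of the same module, we omit the trips of $s$ and $s'$ to $(e,e')$. Instead $e$ visits $(s,s')$ in one of the windows, chosen greedily in the same way.

The games of $s$ and $s'$ against $e'$ remain. All modules play these in parallel, in the second half of quarter 1. Choose an optimal cover in every copy of the set cover instance, and assign each element to one chosen set that contains it. For each of the $p\tau/N$ chosen sets we perform a *sweep*:

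1. Point the host-side selector at the set.
2. Go through the sources from left to right. For each source, point the source-side selector at its terminal, make its pair the only active one, and serve, one per period, all pairs $(e,e')$ of the elements assigned to the set.

We leave a period without service on both sides of each change of plan. The sweeps take $O(p^2N^2)$ slots, so they fit into the $n/16$ slots available. They realize every bonus game.

Pointing a selector at a new terminal changes its plan only at the nodes on the path between the two terminals. The paths in one sweep have total length $O(p)$. Thus the sweeps of all modules cause
$$O\big(p\cdot(p\tau/N)\cdot p\big)=O(\Phi\tau)\tag{5}$$
defects.

The plan of each meeting now has the following properties.

(a) All games between $G$ and $G'$ are fixed and lie in quarter 1. In each reservation, either both games have the same visitor or neither has a visitor yet.

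(b) The links that carry reservations form a forest, and none of them joins $G$ to $G'$.

(c) In quarters 2, 3 and 4, apart from $O(1)$ slots, the patterns have period 12 and any two core teams are both away in some slot of each period.

Property (b) holds because each team $e$ uses only one terminal. For (c), two 3-teams are both away on some residue class modulo 3, and all other core teams are away in the slots congruent to 2 modulo 4.

### 4.3 Games with fillers

A *cell* is a pair of a team and a slot. It is *vacant* if no game has yet been fixed for it. We complete the meeting in five steps.

**Step 1: mirrors.** Give each core team $j$ its own filler $j^*$ in the other club of the meeting, and let $j^*$ follow the pattern opposite to that of $j$. Choose an A-filler if $j$ is a source and an H-filler otherwise. Set $(j^*)^*=j$. By Table 1, every defect of $j^*$ corresponds to a defect of $j$.

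Let $Z_0=G$ and $Z_1=(G')^*$. Let $Z_2$ and $Z_3$ be two further sets of $m$ A-fillers in $W$. Their teams repeat the word HAAHHAA of length seven, made guarded, and have H-fillers in $W'$ as mirrors. Put $Z=Z_0\cup\dots\cup Z_3\subseteq W$. Copy the reservations of $G'$ to the corresponding away cells of $Z_1$.

Call a vacant cell *free* if it is an away cell of $Z_0$, a home cell of $Z_1$, or any cell of $Z_2\cup Z_3$. Free cells lie in no reservation.

**Step 2: games between $Z$ and $Z^*$.** Let $j\in Z_b$ and $k\in Z_{b'}$, where $j=k$ is allowed. We place the games $j$–$k^*$ and $k$–$j^*$ in one slot of quarter $b+b'$ modulo 4.

For $\{b,b'\}=\{0,1\}$ we simply mirror the games in (a). In the other cases we need a slot in which $j$ and $k$ have free cells with the same letter. By (c), and because 7 and 12 are coprime, there are initially at least $T/84-O(1)$ such slots. Earlier choices block at most $2m$ of them, so a greedy choice succeeds.

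Every team of $Z$ now has exactly $\kappa=T-m$ vacant cells in each quarter. The number $\kappa$ is divisible by 4.

**Step 3: assigning cells to groups.** Divide $W\setminus Z$ into *groups* $X_0,\dots,X_3$ of size $\kappa$, and $W'\setminus Z^*$ into groups $X'_0,\dots,X'_3$ of the same size. Divide each group into four equal *crews*. Indices of groups and crews are read modulo 4.

Fix a quarter $\rho$ for the rest of the construction. Match $X_b$ with $X'_{b+\rho}$ by a bijection that preserves crew indices. Matched teams are *twins* in this quarter and follow opposite patterns.

Cut the quarter into $N$ equal *segments*. Call the first four and the last four slots of a segment its *end slots*. On a segment, let $P_0,P_1,P_2,P_3$ be the repetitions of
$$\text{AAHH},\qquad\text{HAAH},\qquad\text{HHAA},\qquad\text{AHHA},$$
except that $P_0$ reads AHAH and $P_2$ reads HAHA at both ends. All four words are guarded.

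Assign each vacant cell of $Z$ to a word with the opposite letter in that slot, as follows.

* Delete the reservations with vacant cells that meet an end slot. Assign each vacant cell in an end slot to $P_0$ or $P_2$.
* For each other reservation with vacant cells, exactly one word has the opposite letter in both slots. Assign both cells to it.
* For any remaining cell, the suitable words are $P_i$ and $P_{i+1}$ for some $i$ modulo 4. Assign it to $P_i$.

For each segment choose $\xi\in\mathbb Z_4$ independently and uniformly at random. There the group $X'_b$ follows $P_{b+\xi}$ and receives the cells assigned to that word.

A team $j\in Z$ has $\kappa$ vacant cells. At least $T/3-1-m-8N\ge T/4$ of them are free and outside the end slots; call these *movable*. The number of cells of $j$ received by a given group is a sum of $N$ independent variables with values in $[0,T/N]$, and it has mean $\kappa/4$. The number of movable cells received is a sum of the same kind, with mean at least $T/16$.

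By Hoeffding's inequality, each of these numbers deviates from its mean by more than $T/1000$ with probability at most $2\exp(-2N/10^6)$. There are only polynomially many of them in terms of $N$. We can therefore fix a choice with no such deviation.

A movable cell can be passed from $X'_b$ to $X'_{b+1}$. By passing at most $3T/1000$ cells of $j$ along each of the four arcs of this cycle, we make the four totals equal. Afterwards each group has exactly $\kappa/4$ cells of each $j\in Z$, and at least $T/20$ of them are free.

**Step 4: assigning cells to teams.** Fix a set $Z_b$ and a group of $W'$. We distribute the cells of $Z_b$ received by this group among the $\kappa/4$ members of its crew $b+\rho$, so that

* each member gets exactly one cell of each team of $Z_b$,
* both cells of a reservation go to the same member, and
* no member gets two cells in one slot.

By (b), we can order $Z_b$ so that each team shares reservations with at most one earlier team. We treat the teams in this order. Whenever a member gets one cell of a reservation, it immediately gets the other.

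When the turn of $j$ comes, those of its cells that are already distributed belong to different members, since they all come from one earlier team. At least $T/20$ cells of $j$ remain, and equally many members have no cell of $j$. Allow such a member to take $(j,t)$ if it holds no cell in slots $t-1,t,t+1$. Each cell is forbidden to at most $3m$ members, and each member is forbidden at most $3m$ cells. Since $3m\le T/40$, Hall's theorem gives a perfect matching of allowed choices, and we use it.

If a member $f$ gets the cell $(j,t)$, then in slot $t$ we let $j$ play $f$ and let $j^*$ play the twin of $f$. Every surviving reservation of $G$ and of $G'$ now has a single visitor.

**Step 5: games between groups.** Consider $X_b$ and $X'_{b+\rho}$. Each of their teams has exactly $m$ games fixed in this quarter, and hence $\kappa$ vacant cells. In every slot the two groups have opposite letters and the same number, at most $4m$, of busy teams.

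Fill the first $m$ slots of the quarter one after another. In each, use a perfect matching between the teams of the two groups that are not busy, avoiding pairs that have already met. It exists by Hall's theorem, since each team has to avoid at most $m$ opponents.

Now form a tripartite graph on $X_b$, $X'_{b+\rho}$ and the other $\kappa$ slots. Join two teams of different groups if they have not met, and join a team to a slot if that cell is vacant. Each team has as many remaining opponents in the other group as it has vacant cells. Each slot has equally many neighbors in the two groups. All these degrees are at least $\kappa-4m\ge0.97\kappa$.

By Fact 2 the graph decomposes into triangles. Each triangle specifies a game and its slot, and these games complete the quarter.

## 5. ANALYSIS OF REDUCTION

**Feasibility.** Any two teams lie on opposite sides of exactly one meeting. For $q<N^3$ they clearly play once in it. For $q\ge N^3$, the games between $Z$ and $Z^*$ are fixed in Section 4.2 and Step 2. As $\rho$ runs through the four quarters, a team of $Z$ meets each crew of each group of $W'$ once, and a team of $Z^*$ meets each crew of each group of $W$ once. Each $X_b$ meets each $X'_{b'}$ in exactly one quarter.

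Every cell is filled once, and the two teams of every game have opposite letters. So we have a single round-robin tournament.

The pattern of each team is a concatenation of guarded patterns followed by one last letter. Such a word contains neither HHH nor AAA. Hence C1 and C2 hold.

**Traveling distance.** No bonus game is missed, and every surviving reservation is visited by a tight trip. The defects arise as follows, up to a factor of two for the mirrors.

* The sweeps cause $O(\Phi\tau)$ defects, by (5).
* Cutting the preorder of a selector at one point separates the ends of $O(\log p)$ links. So a club of size $q$ loses $O(q\log p)$ reservations in the basic plan. Over all meetings this gives $O(n\log p\log n)$ defects.
* Windows, end slots of segments and the junctions of meetings cause $O(N)$ defects per team and meeting. This gives $O(nN\log n)$ defects.
* The meetings with $q<N^3$ occupy fewer than $N^3$ slots and cause $O(nN^3)$ defects.

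Since $nN^3=p^2N^7\le\Phi$, the total is $O(\Phi\tau)$. By (2) and (3), there is a constant $C$ such that the minimum total distance satisfies
$$B+\Phi\tau/33\ \le\ \mathrm{OPT}\ \le\ B+C\Phi\tau.\tag{6}$$

**Approximation ratio.** Suppose that we are given a feasible schedule of total distance $D\le(1+n^{-1/2-\varepsilon})\,\mathrm{OPT}$. We have
$$\mathrm{OPT}\le72n^2,\qquad n^{3/2}=\Phi N^7,\qquad n^{\varepsilon}=N^{(2\alpha+4)\varepsilon}\ge N^8 .$$
Hence $D-\mathrm{OPT}\le72\Phi/N\le\Phi$, and (6) gives
$$\frac{\tau}{33}\ \le\ \frac{D-B}{\Phi}\ \le\ (C+1)\tau .$$
For fixed $\varepsilon$, the instance and the numbers $B$ and $\Phi$ are computable in time polynomial in $N$. Comparing $(D-B)/\Phi$ with $(C+1)t$ distinguishes $\tau\le t$ from $\tau>33(C+1)t$. This is NP-hard by Fact 1, and the theorem follows. ∎

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that Single Round-Robin TTP(2), with freely chosen venues, is NP-hard to approximate within $1+n^{-1/2-\varepsilon}$ for every fixed $\varepsilon>0$. Unless P = NP, the $1+O(1/n)$ guarantee for the double round-robin problem therefore has no single round-robin counterpart.

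We do not know whether the exponent $1/2$ is best possible, that is, whether a ratio of $1+n^{-1/2+\varepsilon}$ can be achieved in polynomial time. Our reduction also depends on teams that play only a third of their games at home. It leaves open whether $1+O(1/n)$ is attainable when every team must have $n/2-1$ or $n/2$ home games.
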